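# Learning Unions of Tree Patterns without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Ishizaka and Shinohara showed that unions of $k$ tree patterns are learnable in polynomial time from equivalence and membership queries, under a condition that requires more than $k$ function symbols. We remove this condition. For every alphabet of $s\ge2$ symbols of bounded arity, we give a deterministic algorithm that learns such unions exactly in time $(2k)^{O(1+k/s)}\,\mathrm{poly}(s,n)$, where $n$ bounds the size of counterexamples. The time is polynomial when $s\ge\varepsilon k$ for any fixed $\varepsilon>0$, and the exponent of $n$ is an absolute constant for all alphabets. Every hypothesis is a union of tree patterns contained in the target. Any learner that stays inside the target needs $s^{\lfloor k/(s-1)\rfloor}$ queries once some symbol has arity two or more, so polynomial time learning without overgeneralization is possible exactly when $s=\Omega(k)$. Our hypotheses may have more than $k$ patterns, and we show that this is unavoidable unless $P=NP$. As an application, we learn unions of $k$ cosets in any finite abelian group $A$ in time $2^{O(k^2)}\mathrm{poly}(\log|A|)$.

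## 1 Introduction

To learn a union of concepts, one has to decide which examples should be generalized together. We study this problem for $TP^k$, the class of unions of at most $k$ tree patterns. A *tree pattern* is a first-order term, in which a variable may occur many times, and it stands for the set of its ground instances.

A single pattern is learned by taking the least general generalization, or *lgg*, of Plotkin [20] and Reynolds [21]. Arimura, Ishizaka and Shinohara [8] extended this method to unions. Their algorithm forms the lgg of a hypothesis pattern and a new example whenever membership queries show that the result lies inside the target. It runs in polynomial time and never overgeneralizes. It assumes, however, more than $k$ function symbols, at least $k-1$ of them of nonzero arity. The first assumption gives *compactness* [9]: a pattern covered by $k$ patterns is covered by one of them.

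Compactness is lost over the usual alphabets of lists and binary trees, and even a moderate shortage of symbols has a large effect. Take $s$ symbols, including a constant $a$, and consider tuples with an entry $x$ and two entries $y_{f,1},y_{f,2}$ for each symbol $f$. The conditions "$x$ has root $f$ and $y_{f,j}=a$" define $k=2s$ patterns. Now leave $x$ free and, for each $f$, set one of $y_{f,1},y_{f,2}$ to $a$. This gives $2^s$ patterns inside the union, no two of which have their lgg inside it.

Earlier work on small alphabets restricts either the number of patterns or their form. Goldman and Kwek [13] learn unions of a constant number of tree patterns by a reduction to Winnow, with an exponent that grows with $k$. For the propositional special case of $k$-term DNF, Blum and Rudich [10] achieve time $2^{O(k)}\mathrm{poly}(n)$, and Alman, Nadimpalli, Patel and Servedio [4] achieve $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$. Both find most of a term by changing single bits of an example. This does not reveal a repeated variable, whose unknown occurrences must all be changed at once. Further results on ordered and unordered forests are given in [6].

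In this paper we learn $TP^k$ over every alphabet of $s\ge2$ symbols of arity at most $r$, where $r\ge2$, in deterministic time
$$(kr)^{O(1+k/s)}\,\mathrm{poly}(s,n).$$
Like the algorithm of [8], ours never overgeneralizes. Among such learners, and for bounded arity, the exponent is optimal up to a constant factor when $k^{\Omega(1)}\le s\le k$, and up to a factor $O(\log k)$ for smaller $s$. In particular, the threshold for polynomial time is $s=\Omega(k)$.

We keep the plan of [8], which combines lgg's with subset queries and then simulates the subset queries. Compactness is replaced by an approximate version that holds for every alphabet. If a pattern is covered by $k$ patterns, then $O(1+k/s)$ specialization steps *toward any prescribed instance* bring it below one of them. Related covering results are those of Lassez and Marriott for terms [17], Tarsi for clauses (see [1]) and Neumann for cosets [19]. The learner cannot tell which steps are the right ones. It therefore generalizes by several examples at once, and so gains more than those steps can lose.

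Section 3 presents the algorithm with subset queries, and Section 4 eliminates them. Section 5 proves the lower bounds. Section 6 applies the method to unions of cosets, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Tree patterns, dimension and constraints

Let $\Sigma$ be an alphabet of $s\ge2$ function symbols, including a constant $a$, and let $r\ge2$ bound their arities. A *pattern* is a term over $\Sigma$ and variables. It is *ground* if it has no variable. We write $|p|$ for the number of nodes of $p$, and $p|_\pi$ for its subterm at position $\pi$. Each position of $p$ is a *function position* or a *variable position*.

We write $p\preceq q$ if $p=q\theta$ for some substitution $\theta$, and we identify patterns that differ by a renaming. The set of ground instances of $p$ is $L(p)$, and $L(H)=\bigcup_{p\in H}L(p)$. The class $TP^k$ consists of the sets of at most $k$ patterns. The least upper bound of a nonempty finite family $S$ under $\preceq$ is its lgg $\bigsqcup S$.

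**Proposition 1** ([20, 21]). *The pattern $\bigsqcup S$ is computed from the root down, in polynomial time, as follows. If all members of $S$ have the same function symbol at $\pi$, keep it and continue at its children. Otherwise put a variable at $\pi$. Two such positions $\pi,\pi'$ get the same variable if and only if $e|_\pi=e|_{\pi'}$ for all $e\in S$.*

Let $b=q\theta$, where $b$ need not be ground. The *dimension of $q$ over $b$* is
$$\dim_b(q)=\sum_x|x\theta|,$$
where $x$ ranges over the distinct variables of $q$. Thus $0\le\dim_b(q)\le|b|$. We use two kinds of *steps* toward $b$.

- An *expansion* replaces all occurrences of $x$ by $f(y_1,\dots,y_m)$, where $f$ is the function symbol at the root of $x\theta$ and the $y_j$ are distinct new variables. It lowers $\dim_b$ by $1$.
- A *merge* replaces all occurrences of $x$ by another variable $y$ of $q$ with $x\theta=y\theta$. It lowers $\dim_b$ by $|x\theta|$.

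**Proposition 2.** *If $q'=q\sigma$, there is a sequence of steps from $q$ to $q'$ with one expansion for each occurrence of a function symbol in the terms $x\sigma$. These are steps toward every $b\preceq q'$. Hence $b\preceq q'\prec q$ implies $\dim_b(q')<\dim_b(q)$.*

*Proof.* Expand until the remaining substitution maps variables to variables. Then merge variables with the same image. □

The *constraints* of a pattern $p$ are of two forms:

- $[\pi=f]$, where $p$ has the function symbol $f$ at $\pi$;
- $[\alpha\rho=\beta\rho]$, where $\alpha\ne\beta$ are positions of one variable in $p$, and $\rho$ is any sequence of child indices.

Let $T$ be a tree labelled by $\Sigma$, in which leaves may carry symbols of any arity. We say that $T$ *violates* a constraint if the positions mentioned exist in $T$ and the two symbols compared are different. It violates $p$ if it violates some constraint of $p$.

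**Proposition 3.** *A ground pattern $w$ belongs to $L(p)$ if and only if it does not violate $p$.*

*Proof.* Instances of $p$ violate nothing. If $w\notin L(p)$, then either $w$ has a wrong symbol at a function position of $p$, or $w|_\alpha\ne w|_\beta$ for two positions $\alpha,\beta$ of one variable. In the second case, a topmost difference between these subterms gives $\rho$. □

### 2.2 The learning problem

We work in Angluin's model [7]. The learner knows $\Sigma$ and $k$. We write the target as $H_*=\{p_1,\dots,p_k\}$, allowing repetitions. An empty target is recognized by the first query below.

A pattern $q$ is *safe* if $L(q)\subseteq L(H_*)$. The query $MEMB(w)$ asks whether $w\in L(H_*)$, and $SUBSET(q)$ asks whether $q$ is safe. The query $EQUIV(H)$ returns "yes" if $L(H)=L(H_*)$, and otherwise an arbitrary element of the symmetric difference. Here $H$ may be any finite set of patterns.

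A learner is *cautious* if all its hypotheses, including the output, define subsets of $L(H_*)$. Such a learner receives only positive counterexamples. Our time bounds hold at every moment of a run, with $n$ the number of nodes of the largest counterexample received up to that moment. Until Section 6 we put
$$d=\left\lceil \frac{2k}{s-1}\right\rceil .$$

## 3 Learning Unions over an Arbitrary Alphabet

### 3.1 The learning algorithm

The procedure REPAIR in Figure 1 tries to join three patterns and a set of examples. If the lgg is unsafe, it searches for a few expansions that make it safe. For $b=q\theta$ and a variable $x$ of $q$, let $q^x$ be the result of applying $\theta$ to all variables of $q$ except $x$.

```
Procedure: REPAIR((q1,b1), (q2,b2), (q3,b3), U, m)
Input: patterns qj with ground instances bj, a set U of ground
       patterns, and an integer m ≥ 0.
Output: a set of safe patterns.
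begin
1  c := the lgg of q1, q2, q3 and the members of U;
2  if SUBSET(c) returns "yes" then return {c};
3  if m = 0 then return ∅;
4  S := the family consisting of U, b1, b2, b3 and all qj^x;
5  S' := a minimal nonempty subfamily of S with unsafe lgg;
6  for each member qj^x of S' do
7     call REPAIR with x expanded in qj toward bj, and with m-1;
8  return the union of the results
end
```
**Fig. 1.** Repairing an unsafe generalization.

By Proposition 1, each $q_j$ is the lgg of $b_j$ and the patterns $q_j^x$. So $\bigsqcup S=c$ is unsafe at Line 5. We find $S'$ by trying to delete each member once, with one subset query per attempt.

The main algorithm CLIMB is given in Figure 2. It uses the parameters
$$\ell=d(rd+1)+2,\qquad K=2k\ell .$$
In round $t$ it grows a safe pattern $h_t$ above the new counterexample. Each move may use two earlier patterns and $d+1$ of the last $K$ counterexamples.

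```
Procedure: CLIMB
Given: equivalence and subset oracles for H*.
Output: a set of patterns equivalent to H*.
begin
1  H := ∅;
2  for t = 1, 2, ... do
3     if EQUIV(H) returns "yes" then return H;
4     w_t := the counterexample;  h_t := w_t;
5     repeat
6        C := the union of
              REPAIR((h_t,w_t), (h_u,w_u), (h_v,w_v), U, 3d)
              over all u,v ≤ t and all U ⊆ {w_j : t-K < j ≤ t}
              with |U| ≤ d+1;
7        if some c in C has larger dimension over w_t than h_t
            then h_t := c
8     until Line 7 makes no change;
9     H := H ∪ C
end
```
**Fig. 2.** Learning with equivalence and subset queries.

### 3.2 Correctness and running time

We begin with the substitute for compactness. For a map $\varphi$ from the variables of $g$ to $\Sigma$, let $g^\varphi$ be the tree obtained by relabelling each variable leaf $x$ with $\varphi(x)$.

**Lemma 4.** *Let $q,p_1,\dots,p_k$ be patterns and let $w\in L(q)$. Some pattern $g$, obtained from $q$ by at most $d$ expansions toward $w$, satisfies one of the following.*

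1. *$g\preceq p_i$ for some $i$.*
2. *For some $\varphi$, the tree $g^\varphi$ violates every $p_i$.*

*Proof.* Start with $g=q$ and with $\varphi$ undefined everywhere. For a variable $x$ of $g$, let $\lambda(x)$ be the symbol of $w$ at the occurrences of $x$. While some variable $x$ is unassigned, we either expand it toward $w$ or assign to it a symbol $\varphi(x)\ne\lambda(x)$.

Let $T$ be the tree obtained from $w$ by replacing the subtree at each occurrence of an assigned variable $x$ by a leaf labelled $\varphi(x)$. A position is *settled* if it is a function position of $g$ or an occurrence of an assigned variable. Prefixes of settled positions are settled. Each operation settles a new position of $w$, so the process ends.

The *weight* of a constraint is the number of its unsettled positions. The weight of $p_i$ is the least weight of a constraint of $p_i$ violated by $T$, or $2$ if there is none. We shall ensure that a violated pattern stays violated and that no weight increases. Expansions have both properties, since they leave $T$ unchanged.

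Let $x$ be unassigned. For each violated $p_i$, choose a violated constraint $\gamma$ of least weight and, subject to this, of least total length of its positions. There are three cases.

(a) *No position of $\gamma$ is at or below an occurrence of $x$.* Then $\gamma$ remains violated after any assignment to $x$.

(b) *Some position of $\gamma$ is strictly below an occurrence of $x$.* Define the *ancestors* of $[\pi=f]$ to be the constraints of the first form at the proper prefixes of $\pi$. The ancestors of $[\alpha\rho=\beta\rho]$ are the constraints $[\alpha\rho'=\beta\rho']$ with $\rho'$ a proper prefix of $\rho$, together with those of the first form at the proper prefixes of $\alpha$ and $\beta$. Ancestors of $\gamma$ are shorter than $\gamma$ and have no larger weight. Hence the symbols they compare in $T$ are equal.

Some ancestor mentions an occurrence of $x$. Let $\gamma'$ be a shortest one. No position of $\gamma'$ is strictly below an occurrence of $x$, since there would then be a shorter one. Nor can $\gamma'$ compare two occurrences of $x$, because the subtrees of $T$ there are identical and $\gamma$ would not be violated. Thus every assignment $\varphi(x)\ne\lambda(x)$ changes exactly one of the symbols compared by $\gamma'$, and $\gamma'$ becomes violated.

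(c) *Neither (a) nor (b) holds.* Since $\gamma$ is violated, exactly one of its positions is an occurrence of $x$. It remains violated unless $\varphi(x)$ equals the symbol on its other side. We say that $p_i$ *forbids* that symbol. In this case, expanding $x$ lowers the weight of $p_i$.

If some symbol other than $\lambda(x)$ is not forbidden, assign it to $x$. Both required properties are preserved. Otherwise expand $x$. Then at least $s-1$ patterns are in case (c), and each loses weight. The total weight is initially at most $2k$, so there are at most $d$ expansions.

At the end $T=g^\varphi$. If every $p_i$ is violated, statement 2 holds. Otherwise some $p_i$ was never violated. In particular $w\in L(p_i)$, and we show that $g\preceq p_i$.

All positions of the final $g$ exist in $T$ throughout the process. No variable of $g$ occurs at a function position of $p_i$, because assigning it would have violated $p_i$. Since $w$ is a common instance, $g$ therefore agrees with $p_i$ at all function positions of $p_i$.

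Now let $\alpha,\beta$ be positions of one variable of $p_i$, and suppose that $g|_\alpha\ne g|_\beta$. As $w|_\alpha=w|_\beta$, there is a $\rho$ such that $g$ has a variable at one of $\alpha\rho,\beta\rho$, and a function symbol or a different variable at the other. The constraint $[\alpha\rho=\beta\rho]$ was violated when the first of these one or two variables was assigned. This is a contradiction, so $g\preceq p_i$. □

**Corollary 5.** *If $q$ is safe and $w\in L(q)$, then at most $d$ expansions toward $w$ turn $q$ into an instance of some $p_i$.*

*Proof.* Under statement 2, substituting for each $x$ a ground term with root $\varphi(x)$ would give an element of $L(q)\setminus L(H_*)$. □

The next lemma bounds the branching of REPAIR independently of $n$.

**Lemma 6.** *If $\bigsqcup S$ is unsafe, then so is $\bigsqcup S'$ for some nonempty $S'\subseteq S$ with at most $4k$ members.*

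*Proof.* Let $q=\bigsqcup S$ and $z\in L(q)\setminus L(H_*)$. For each $p_i$, choose a constraint violated by $z$. These constraints mention at most $2k$ positions. Each is a function position of $q$, or lies at or below a variable position of $q$. Let $\Pi$ be the set of variable positions that arise in this way.

Put one member $e_0$ of $S$ into $S'$. For each $\pi\in\Pi$, add a member that has at $\pi$ a variable or a symbol different from that of $e_0$. Then, as long as some $e\in S$ has $e|_\pi\ne e|_{\pi'}$ for two positions of $\Pi$ not yet distinguished by $S'$, add $e$. Each addition of this last kind refines a partition of $\Pi$. Hence $|S'|\le1+2k+(2k-1)$.

By Proposition 1, $\bigsqcup S'$ agrees with $q$ at the function positions of $q$. It has variables at the positions of $\Pi$, with the same equalities among them as in $q$. So it has a ground instance with subterm $z|_\pi$ at every $\pi\in\Pi$. This instance violates all the chosen constraints. □

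**Lemma 7.** *With $m=3d$, REPAIR makes at most $(4k)^{3d+1}$ calls, and every output is a safe generalization of $b_1$. Suppose that $g_j$ is obtained from $q_j$ by at most $d$ expansions toward $b_j$, for $j=1,2,3$. If $g_1,g_2,g_3$ and all members of $U$ are instances of one $p_i$, then some output generalizes all of them.*

*Proof.* The first statement follows from Lemma 6 and the construction. For the second, we follow a branch on which each $g_j$ can still be reached from $q_j$, with at most $m$ expansions in total. If $c$ is safe, it is the required output.

Otherwise at least one expansion remains, so $m>0$. Some member of $S'$ is not an instance of $p_i$. It is neither in $U$ nor one of the $b_j$, so it is some $q_j^x$. The variable $x$ is expanded on the way to $g_j$, for otherwise $q_j^x\preceq g_j\preceq p_i$. This expansion can be made first, and we follow the corresponding call. □

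It follows that CLIMB is cautious and that every $h_t$ is safe. From now on, $h_t$ and $H_t$ denote the values at the end of round $t$. By Corollary 5, fix a pattern $g_t$, obtained from $h_t$ by at most $d$ expansions toward $w_t$, and an index $i$ with $g_t\preceq p_i$. We call $i$ the *colour* of round $t$. These choices are used only in the analysis.

Let $X_t$ be the set of those $w_j$ with $t-K<j\le t$ whose rounds have the colour of $t$. For rounds $u,v\le t$ of that colour, put
$$J(t;u,v)=g_t\sqcup g_u\sqcup g_v\sqcup\bigsqcup X_t .$$

**Lemma 8.** *The pattern $J=J(t;u,v)$ satisfies $L(J)\subseteq L(H_t)$ and $\dim_{w_t}(J)\le\dim_{w_t}(g_t)+d$.*

*Proof.* Start with $g_t\sqcup g_u\sqcup g_v$, and repeatedly join a member of $X_t$ that is not an instance of the current pattern. Stop when none is left or when $d+1$ have been used. Let $U$ be the set used and $J'$ the result.

By Lemma 7, the last execution of Line 6 in round $t$ finds some $c\succeq J'$. Line 7 then makes no change. With all dimensions taken over $w_t$, we get
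$$\dim(g_t)+|U|\le\dim(J')\le\dim(c)\le\dim(h_t)\le\dim(g_t)+d .$$
Thus $|U|\le d$, and so $J'=J$. Finally, $c\in H_t$. □

Lemma 8 measures dimension over a different example in each round. To bound the number of rounds, we need a common base over which no step is expensive.

**Lemma 9.** *CLIMB completes at most $2k\ell(n+1)^2$ rounds.*

*Proof.* Fix a colour. For a round $t$ of this colour, let $G_t$ be the lgg of all $g_u$ of this colour with $u\le t$. Each $g_u$ has at most $n$ nodes, so by Proposition 2 the sequence $G_t$ takes at most $n+1$ values. The rounds of this colour with a given value $G$ form a *phase*. Let $t_0$ be the first round of a phase, and put $b=g_{t_0}$.

*Claim 1. A step between patterns that lie above $b$ and below $G$ lowers $\dim_b$ by at most $rd+1$.*

Every variable of such a pattern occurs at or below a variable position $\pi$ of $G$. So it suffices to show that $b|_\pi$ has at most $rd+1$ nodes. This is clear if $b|_\pi$ is a variable.

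Otherwise, by Proposition 1, some $g_u$ of the same colour with $u<t_0$ has a variable or a different symbol at $\pi$. Then $J(t_0;u,u)$ has a variable at or above $\pi$. The sequence of Proposition 2 from this pattern to $b$ has an expansion for every occurrence of a function symbol in $b|_\pi$. By Lemma 8, the sequence has at most $d$ steps. Hence $b|_\pi$ has at most $d$ such occurrences, and at most $rd+1$ nodes.

For $t$ in the phase, define $\Phi(t)=\dim_b(b\sqcup g_t)$. This is an integer between $0$ and $n$.

*Claim 2. If $u<t_1<\dots<t_\ell$ are rounds of the phase and $t_\ell-t_1<K$, then $\Phi(t_\ell)>\Phi(u)$.*

Let $E_j=b\sqcup g_u\sqcup w_{t_1}\sqcup\dots\sqcup w_{t_j}$. Then $E_j\preceq J(t_j;t_0,u)$, so $L(E_j)\subseteq L(H_{t_j})$. Later counterexamples lie outside this language. Therefore
$$b\sqcup g_u\preceq E_1\prec E_2\prec\dots\prec E_\ell\preceq J,\qquad\text{where }J=J(t_\ell;t_0,u).$$
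It follows that $\dim_b(J)\ge\Phi(u)+\ell-1$.

We also have $g_{t_\ell}\preceq b\sqcup g_{t_\ell}\preceq J\preceq G$, where the last relation uses $w_j\preceq g_j$. By Lemma 8 and Proposition 2, at most $d$ steps lead from $J$ to $b\sqcup g_{t_\ell}$. Claim 1 now gives
$$\Phi(t_\ell)\ge\Phi(u)+\ell-1-d(rd+1)=\Phi(u)+1 .$$

Suppose that $R$ rounds have been completed. In each phase, set aside the first round and cut the rest into consecutive blocks of $\ell$ rounds, with fewer than $\ell$ left over. A block is *short* if its first and last round numbers differ by less than $K$, and *long* otherwise.

By Claim 2, a phase has at most $n$ short blocks. It therefore has at most $\ell(n+1)$ rounds outside long blocks. The long blocks of one colour occupy disjoint intervals of time, so there are at most $R/K$ of them. Hence
$$R\le k\ell(n+1)^2+k\ell R/K=k\ell(n+1)^2+R/2 .\qquad\square$$

**Theorem 10.** *CLIMB is cautious and exactly identifies every member of $TP^k$ from equivalence and subset queries. It makes $O(krd^2n^2)$ equivalence queries and runs in time $(kr)^{O(d)}\mathrm{poly}(s,n)$.*

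*Proof.* The algorithm stops only with a correct hypothesis, and Lemma 9 bounds the number of rounds. In round $t$, Line 6 is executed at most $n+1$ times, since $\dim_{w_t}(h_t)\le n$. Each execution starts REPAIR at most $t^2(K+1)^{d+1}$ times, and $K=O(rk^3)$. Lemma 7 bounds the recursive calls, each of which makes $O(n+d)$ subset queries. Every pattern that is formed generalizes a counterexample, and so has at most $n$ nodes. □

## 4 Simulating Subset Queries over an Arbitrary Alphabet

The second alternative of Lemma 4 reduces the search for a negative instance to a small system of conditions on symbols. A *system* on $N$ unknowns consists of at most $d$ equations $\psi(\nu)=f$ and at most $k$ inequations $\psi(\nu)\ne f$ or $\psi(\nu)\ne\psi(\nu')$. Here $\psi$ maps $[N]=\{0,\dots,N-1\}$ to $\Sigma$.

**Lemma 11.** *In time $(ks)^{O(d)}\mathrm{poly}(N)$, one can list maps $[N]\to\Sigma$ that include a solution of every satisfiable system.*

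*Proof.* We use the hash functions $\nu\mapsto((c_1\nu+c_2)\bmod P)\bmod M$ of Carter and Wegman [11], where $P$ is the least prime at least $\max\{N,M\}$. For uniform $c_1,c_2\in[P]$, the values at distinct points are pairwise independent, and each value has probability at most $2/M$.

Fix a system and one of its solutions. The system mentions at most $2k+d\le4k$ unknowns. For $M=16k^2$, some hash function is injective on them. Since we can try all hash functions, we may assume that the set of unknowns is $[16k^2]$.

Call an unknown *heavy* if it occurs in an equation or in more than $s/8$ inequations. There are at most $d+16k/s\le9d$ heavy unknowns. Give them their values in the fixed solution.

Scan the other unknowns in order, and close an interval as soon as its unknowns have more than $s/8$ occurrences in inequations. This gives at most $8d+1$ intervals, each with at most $s/4$ occurrences. Assign the intervals one after another, each by a hash function with range $\Sigma$. An inequation whose last unassigned unknown lies in the current interval fails with probability at most $2/s$. There are at most $s/4$ of these, so some hash function satisfies them all.

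The resulting solution is described by the first hash function, the heavy unknowns and their values, the ends of the intervals, and one hash function per interval. We list the maps given by all such descriptions. □

**Lemma 12.** *Given a pattern $q$, one can compute a set $Test(q)\subseteq L(q)$ in time $(kr)^{O(d)}\mathrm{poly}(s,|q|)$ such that, for every $H\in TP^k$,*
$$Test(q)\subseteq L(H)\iff L(q)\subseteq L(H).$$

*Proof.* Take as unknowns the pairs $(x,\rho)$, where $x$ is a variable of $q$ and $\rho$ is a sequence of at most $d$ child indices. There are $N\le|q|r^{d+1}$ of them.

A map $\psi$ defines a ground instance $q[\psi]$ as follows. Build the value of $x$ from the root down, placing $\psi(x,\rho)$ at each position $\rho$ of depth at most $d$ that is reached, and $a$ at depth $d+1$. Let $Test(q)$ consist of the instances $q[\psi]$ for the maps of Lemma 11. Either $s\le2k+1$ or $d=1$, so the time bound holds.

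Suppose that $w\in L(q)\setminus L(H)$. Statement 1 of Lemma 4 is then impossible, so we obtain $g$ and $\varphi$ as in statement 2. Each expanded variable and each variable of $g$ corresponds to an unknown. Write one equation for each expansion. Together these force $q[\psi]$ to be an instance of $g$.

For each member of $H$, choose a constraint violated by $g^\varphi$. Each symbol it compares is either fixed or the label of a variable of $g$. So at most one inequation keeps it violated. The resulting system is satisfied by $\varphi$ together with the expanded symbols, and every solution gives $q[\psi]\notin L(H)$. Thus $Test(q)\not\subseteq L(H)$. The other direction is immediate. □

We answer $SUBSET(q)$ by membership queries on $Test(q)$. Theorem 10 then gives our main result.

**Theorem 13.** *Let $\Sigma$ have $s\ge2$ symbols of arity at most $r$, where $r\ge2$. There is a deterministic cautious algorithm that exactly identifies every union of at most $k$ tree patterns from equivalence and membership queries in time*
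$$(kr)^{O(1+k/s)}\,\mathrm{poly}(s,n).$$
*Its hypotheses are unions of tree patterns. The constant in the exponent and the degree of the polynomial are absolute.*

**Corollary 14.** *For fixed $\varepsilon>0$ and $s\ge\varepsilon k$, the class $TP^k$ is learnable in time polynomial in $k,r,s$ and $n$. Over each fixed alphabet it is learnable in time $2^{O(k\log 2k)}\mathrm{poly}(n)$, which is polynomial for $k=O(\log n/\log\log n)$.*

Since all counterexamples are positive, the usual replacement of equivalence queries by random samples [7] needs only positive examples. Hence these results carry over to Valiant's original model [23, 15], in which the learner has positive examples and membership queries and may not accept a negative instance.

## 5 Necessity of Large Alphabets and Additional Patterns

In this section, $\Sigma$ has a symbol $f_0$ of arity at least two. We write $\langle z_1,\dots,z_m\rangle$ for $f_0(z_1,f_0(z_2,\dots f_0(z_m,a)\dots))$, with $a$ in any further argument places. The first bound uses an adversary of the kind introduced in [7].

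**Theorem 15.** *Let $m=\lfloor k/(s-1)\rfloor\ge1$. Every deterministic cautious learner for $TP^k$ needs at least $s^m$ equivalence and membership queries in the worst case. This holds for any representation of hypotheses, and the first $s^m$ queries can be answered with counterexamples of size $O(rm)$.*

*Proof.* Let $q=\langle x_1,\dots,x_m\rangle$. For $v\in\Sigma^m$, let $R_v$ be the set of instances of $q$ whose $j$th entry has root $v_j$ for all $j$. These nonempty sets partition $L(q)$. The language $L(q)\setminus R_v$ is a union of $m(s-1)\le k$ patterns, one for each $j$ and each root other than $v_j$.

Run the learner on the target $\{q\}$. As long as its hypothesis is disjoint from some $R_v$, return a smallest element of that set. Say that $v$ is *touched* when a membership query or a counterexample lies in $R_v$. Each query touches at most one $v$.

While $v$ is untouched, all answers are also correct for the target $L(q)\setminus R_v$. A cautious hypothesis must therefore avoid $R_v$. So the learner cannot succeed before every $v$ is touched. □

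For a randomized learner that is cautious and correct with probability $2/3$, choosing $v$ uniformly gives the bound $s^m/3$ in the same way.

**Corollary 16.** *Consider alphabets of size $s=s(k)$ and bounded arity, each with a symbol of arity at least two. The class $TP^k$ is cautiously learnable in time $\mathrm{poly}(k,s,n)$ if and only if $s=\Omega(k)$.*

*Proof.* Corollary 14 gives sufficiency. Suppose that $k/s\to\infty$ along a subsequence. There $s$ and the counterexample sizes in Theorem 15 are $O(k)$, and $m\to\infty$. If $s\le\sqrt k$, then $s^m\ge2^{\lfloor\sqrt k\rfloor}$. Otherwise $s^m\ge k^{m/2}$. Both bounds are superpolynomial. □

The hypotheses in [8] have at most $k$ patterns. This property cannot be kept throughout the range of Corollary 14.

**Theorem 17.** *Unless $P=NP$, no deterministic polynomial time algorithm learns $TP^k$ for all $k\le4s$ from equivalence and membership queries with hypotheses in $TP^k$. This holds for alphabets of one binary symbol and $s-1$ constants.*

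*Proof.* We reduce from vertex cover in graphs given with a proper 3-colouring. This problem is NP-complete, because subdividing every edge twice yields such a graph and raises the minimum cover by one per edge. The tags below follow an idea of Gimpel [12].

Let the vertex set $V$ have $m\ge1$ elements, and put $s=(m+1)^3+m$. The constants include the vertices and three further symbols $\#,a,b$. A *cell* is a triple over $V\cup\{\#\}$. The cell of an edge has its two ends in the coordinates given by their colours, and $\#$ in the remaining coordinate. The *background triples* are:

- for each coordinate and each $f\notin V\cup\{\#\}$, the most general triple with root $f$ in that coordinate;
- every cell other than the edge cells and $(\#,\#,\#)$.

Their number $B$ satisfies $B\ge2$ and $B+m\le4s$.

Consider tuples consisting of a triple followed by $B$ *tags*. The pattern $p_e$ has the $e$th background triple, has $a$ as its $e$th tag, and has distinct new variables as its other tags. For $v\in V$, the pattern $p_v$ has $v$ in the coordinate of its colour, distinct variables in the other two coordinates, and all tags equal to $a$. Let $H_*$ consist of all the $p_e$ and $p_v$.

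We claim that the smallest set equivalent to $H_*$ has $B+\tau$ patterns, where $\tau$ is the size of a minimum vertex cover. For the upper bound, an instance of $p_v$ that belongs to no $L(p_e)$ has an edge cell as its triple. So only the $p_v$ from a vertex cover are needed.

For the lower bound, let $z_e$ be a ground instance of $p_e$ whose tags other than the $e$th are $b$. For an edge $uv$, let $z_{uv}$ have the cell of that edge and all tags $a$. The following generalizations are unsafe.

- For $e\ne e'$, the pattern $z_e\sqcup z_{e'}$ has an instance whose tags are all $b$.
- In $z_e\sqcup z_{uv}$, the tags other than the $e$th share a variable that occurs nowhere else. So there is an instance with the cell of $uv$ in which only the $e$th tag is $a$.
- For edges with no common vertex, the lgg of the corresponding $z_{uv}$ has $\#$ or a variable in each coordinate. So it has an instance with triple $(\#,\#,\#)$.

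Hence any equivalent set uses $B$ different patterns for the $z_e$, and at least $\tau$ further patterns for the $z_{uv}$. This proves the claim.

To decide whether $\tau\le c$, where $c\le m$, run the learner with $k=B+c$. Membership queries are answered from $H_*$. Use the test sets of Lemma 12 for unions of $4s$ patterns, which are computable in polynomial time, and let $W=\bigcup_{p\in H_*}Test(p)$.

Given a hypothesis $H\in TP^k$, possibly the final one, return an element of $W\setminus L(H)$ if there is one. Otherwise let $H'$ consist of the members of $H$ that have an instance in $W$. Then $L(H_*)\subseteq L(H')$. If the test set of a member of $H'$ contains an element outside $L(H_*)$, return that element. If not, $H'$ is equivalent to $H_*$, and we accept.

Members of $H'$ are no larger than the largest element of $W$. So all counterexamples have size bounded by a fixed polynomial in $m$. If $\tau\le c$, the simulation accepts within the learner's time bound. If $\tau>c$, it never accepts. □

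## 6 Application to Unions of Cosets

Cosets of subgroups also have least generalizations and also lack compactness. A single integer lattice is efficiently learnable [16]. González, Hermo and Lin [14] learn unions of cosets in $\mathbb Z$ in polynomial time when the cosets have a common point. Our method handles arbitrary unions in finite abelian groups. For $\mathbb F_2^m$, these are the disjunctions of $k$ systems of parity equations.

We use three known facts.

- A nonzero linear combination of at most $N$ characters of a finite abelian group is nonzero on at least a $1/N$ fraction of the group [22].
- A nonzero polynomial function of degree at most $k$ on $\mathbb F_p^m$ is nonzero on at least a $p^{-k/(p-1)}$ fraction of the points. This follows from the bound of Alon and Füredi [5].
- Given queries to a $\{0,1\}$-valued function $F$ on a product $A$ of cyclic groups, one can list $\mathrm{poly}(1/\theta)$ characters that, with probability $1-\eta$, include every $\chi$ with $|\hat F(\chi)|\ge\theta$. The time is $\mathrm{poly}(\log|A|,1/\theta,\log(1/\eta))$ [3, 2].

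**Theorem 18.** *Let $A$ be a finite abelian group, given as a product of cyclic groups. Unions of $k$ cosets of arbitrary subgroups of $A$ are exactly learnable from equivalence and membership queries in time $2^{O(k^2)}\mathrm{poly}(\log|A|,\log(1/\eta))$. The hypotheses are unions of cosets, and the learner is cautious and correct with probability at least $1-\eta$. If $A=\mathbb F_p^m$ with $p$ prime and $p\ge\varepsilon k$ for a fixed $\varepsilon>0$, the time is polynomial in $k$ as well.*

*Proof.* For general $A$, put $p=2$. In both cases let
$$\delta=p^{-k/(p-1)},\qquad M=2k/\delta,\qquad d=\lceil\log_pM\rceil .$$
Let $\sqcup$ denote the smallest coset containing its arguments, and put $\dim(c)=\lfloor\log_p|c|\rfloor$. Proper inclusion of cosets strictly increases dimension. The subgroup computations below take polynomial time by Smith normal form.

*Density.* Suppose that a coset $c$ has a point $w$ outside a union of at most $k$ cosets $a_i+A_i$. We claim that at least a $\delta$ fraction of $c$ is outside the union. As in the study of coset covers [18], choose characters $\chi_i$ trivial on $A_i$ with $\chi_i(w)\ne\chi_i(a_i)$. The function $\prod_i(\chi_i(x)-\chi_i(a_i))$ vanishes on the union but not at $w$, and it involves at most $2^k$ characters. The first fact, applied on a translate of $c$, gives the fraction $2^{-k}$. Over $\mathbb F_p$, use a product of affine forms and the second fact.

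Subset queries can therefore be answered by sampling. We also obtain an analogue of Corollary 5. Let $h$ be safe and $w\in h$. The target cosets that miss $w$ leave a $\delta$ fraction of $h$ uncovered. So some target coset through $w$ meets $h$ in a coset $g$ of index at most $M$, and $\dim(g)\ge\dim(h)-d$.

*Repair.* Let $q_j,g_j,b_j,U$ be as in Lemma 7, where now $b_j\in g_j\subseteq q_j$ and $g_j$ has index at most $M$ in $q_j$. Let $c$ be the join of the $q_j$ and $U$, and let $J$ be the join of the $g_j$ and $U$. Translate so that $b_1=0$. Then $J$ is a safe subgroup of $c$ of index at most $M^3$.

Let $F$ be the indicator function of the target on $c$. Compute a list $\Gamma$ by the third fact, with $\theta=\delta/(2M^3)$. Output every common kernel of at most $3d$ members of $\Gamma$ that passes the subset test. All outputs contain $b_1$. We show that one of them contains $J$.

Let $J^\perp$ be the group of characters of $c$ trivial on $J$. It has at most $M^3\le p^{3d}$ elements. So its subgroup $\Lambda$ generated by $\Gamma\cap J^\perp$ is generated by at most $3d$ members of $\Gamma$. Their common kernel $c'$ contains $J$. Since $F=1$ on $J$, we have $\sum_{\chi\in J^\perp}\hat F(\chi)=1$. The average of $F$ on $c'$ is therefore
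$$\sum_{\chi\in\Lambda}\hat F(\chi)\ge1-M^3\theta>1-\delta .$$
By the density claim, $c'$ is safe, and so it is output.

*Rounds.* Run CLIMB with this repair procedure, with $\ell=d+2$ and $K=2k\ell$. The proof of Lemma 8 is unchanged. In Lemma 9, treat each colour as a single phase and put $\Phi(t)=\dim(g_t)$. For rounds as in Claim 2, the same chain without $b$ gives
$$\Phi(u)+\ell-1\le\dim J(t_\ell;u,u)\le\Phi(t_\ell)+d .$$
Thus $\Phi(t_\ell)>\Phi(u)$, and counting blocks gives $O(kd\log|A|)$ rounds.

Make the error probability of each randomized call small enough for a union bound over all calls. The total time is then $M^{O(d)}\mathrm{poly}(\log|A|,\log(1/\eta))$. For $p=2$ we have $M^d=2^{O(k^2)}$. For $p\ge\varepsilon k$, the number $M$ is polynomial in $k$ and $d$ is bounded. □

The proof of Theorem 15 also applies to the hyperplanes $x_j=c$ in $\mathbb F_p^m$, for $m\ge k/(p-1)$. So $p=\Omega(k)$ is the threshold for cautious polynomial time learning of unions of $k$ affine subspaces as well.

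## 7 Concluding Remarks

We have shown that unions of tree patterns can be learned without compactness, with a running time whose exponent is governed by the ratio $k/s$. For cautious learners, polynomial time is possible exactly when this ratio is bounded.

Two gaps remain. Over a fixed alphabet, our upper bound has the factor $2^{O(k\log k)}$, while the lower bound is $2^{\Omega(k)}$. Also, Theorem 15 does not apply to learners that may overgeneralize. For DNF such learners reach $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$ [4], and we do not know whether they can do so in the presence of repeated variables.

## References

1. R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A*, 43, 1986.
2. A. Akavia. *Learning Noisy Characters, Multiplication Codes, and Cryptographic Hardcore Predicates*. PhD thesis, MIT, 2008.
3. A. Akavia, S. Goldwasser, and S. Safra. Proving hard-core predicates using list decoding. In *Proc. FOCS*, 2003.
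4. J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.
5. N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European J. Combin.*, 14, 1993.
6. T. R. Amoth, P. Cull, and P. Tadepalli. Exact learning of tree patterns from queries and counterexamples. In *Proc. COLT*, 1998.
7. D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.
8. H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. In *Proc. ALT'95*, LNAI 997, 1995. Journal version: *Theoret. Comput. Sci.*, 185, 1997.
9. H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Proc. 2nd NIL*, LNAI 659, 1991.
10. A. Blum and S. Rudich. Fast learning of k-term DNF formulas with queries. *JCSS*, 51, 1995.
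11. J. L. Carter and M. N. Wegman. Universal classes of hash functions. *JCSS*, 18, 1979.
12. J. F. Gimpel. A method of producing a Boolean function having an arbitrarily prescribed prime implicant table. *IEEE Trans. Electronic Computers*, 14, 1965.
13. S. A. Goldman and S. S. Kwek. On learning unions of pattern languages and tree patterns in the mistake bound model. *Theoret. Comput. Sci.*, 288, 2002.
14. E. González, M. Hermo, and A. Lin. Learning unions of intersecting affine modules in one dimension with queries. In *Proc. ISSAC*, 2026. arXiv:2606.29075.
15. S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
16. D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21, 1992.
17. J.-L. Lassez and K. Marriott. Explicit representation of terms defined by counter examples. *J. Automated Reasoning*, 3, 1987.
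18. G. Lettl and Z.-W. Sun. On covers of abelian groups by cosets. *Acta Arith.*, 131, 2008.
19. B. H. Neumann. Groups covered by permutable subsets. *J. London Math. Soc.*, 29, 1954.
20. G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, 1970.
21. J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. In *Machine Intelligence 5*, 1970.
22. A. Terras. *Fourier Analysis on Finite Groups and Applications*. Cambridge University Press, 1999.
23. L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27, 1984.
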